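\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\KK}{\mathcal K}
\newcommand{\BB}{\mathcal B}
\newcommand{\WW}{\mathcal W}
\newcommand{\FF}{\mathcal F}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\nl}[1]{\|#1\|_{(\lambda)}}

\title{Fair Matches without Stochastic Transitivity:\\ Existence, Minimax Risk and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings are widely used to give each player an opponent whom they beat with probability close to one half. The approximate low-rank model of Lee and Chen has no ratings. It assumes only that the $n\times n$ matrix of log-odds is skew-symmetric with nuclear norm at most $C_nn$. We ask whether fair matches exist in this model, and whether they can be found from data. We prove that at least $n^2\exp(-\pi C_n/\delta)$ of the log-odds are smaller than $\delta$ in absolute value. The exponent is sharp within a factor of two. When all players must be paired, the worst-case average distance of the winning probabilities from one half is asymptotic to $\kappa C_n/(4\log n)$, where $\kappa\in[\pi/2,\pi]$ is a universal constant. When the model is known only through order $d$ random games per player, the minimax value is asymptotic to $\kappa C_n/(4\log d)$, with the same $\kappa$, and is attained in polynomial time. Fair pairing thus requires $C_n=o(\log d)$, although consistent estimation requires only $C_n=o(\sqrt d)$. If pairings are chosen sequentially, polylogarithmically many rounds suffice to reach the value for a known model.
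\end{abstract}

\section{Introduction}

Models for pairwise comparisons are used to arrange contests as well as to predict them. An online game has to decide who plays whom, and it usually aims at matches that either side could win \citep{herbrich,nikolakaki}. Under the Bradley--Terry (BT) model \citep{bt} there is a simple way to do this: sort the players by strength and pair neighbours.

In games with several competing strategies, no single strength describes a player \citep{chenjoachims,spearing}. For such games, \citet{leechen} propose to assume only a nuclear norm bound $C_nn$ on the skew-symmetric matrix of log-odds. With order $d$ games per player, they estimate the winning probabilities with mean squared error of order $C_n/\sqrt d$, and they obtain better predictions than the BT model for \textit{StarCraft II}. Their model, however, leaves nothing to sort. Its dimension is unrestricted, so a large population need not contain two similar players, and it is not evident that it contains an even match. Nor does a bound on the mean squared error show how to find even matches, because a pairing uses only $n$ of the $n^2$ entries.

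We determine how fairly the players can be paired in this model. Our starting point is an inequality showing that a skew-symmetric matrix with small nuclear norm has many small entries. We then measure a pairing by the average of $|\pi_{ij}-1/2|$ over its matches, where $\pi_{ij}$ is the probability that $i$ beats $j$. The optimal worst-case values are asymptotic to
\[
\frac{\kappa C_n}{4\log n}\quad\text{for a known model},
\qquad
\frac{\kappa C_n}{4\log d}\quad\text{for randomly sampled games}.
\]
The constant $\kappa$ is defined by an extremal problem for matrices. We prove that $\pi/2\le\kappa\le\pi$, but we do not determine its value. Randomly sampled games give the value for a known model only when $d=n^{1-o(1)}$. We show that an organizer who chooses the pairings sequentially reaches it in any number of rounds that grows faster than $\log^5n$.

Work on matchmaking has mostly dealt with rating systems and with predictors of balance \citep{herbrich,nikolakaki,pal}. The theory of skew-symmetric low-rank models has dealt with estimation and inference \citep{leechen,bykhovskaya}. \citet{giraud} study the adaptive search for linked pairs in a stochastic block model, where good pairs exist by assumption. We know of no earlier result on the existence or the learning of fair pairings under a nuclear norm bound.

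Our proofs use several known tools. The matrix inequality follows the positive-definiteness method of \citet{dgs}, whose complex form is developed by \citet{roysuda}, with a test function due to \citet{logan}. The algorithms use regularized online learning with Schatten norms \citep{kakade}; see \citet{hazan} for online prediction under a nuclear norm bound. Sparse data are handled through Grothendieck's inequality, as in \citet{srebro} and \citet{guedon}.

Section~\ref{sec:model} formulates the problem and compares it with the closest results on matrices. Section~\ref{sec:theory} states the main theorems, Section~\ref{sec:comp} gives the algorithms, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:add} contains a consequence for the margin of tournaments, and Appendix~\ref{app:proofs} contains the proofs.

\section{Fair Pairings in the Approximate Low-rank Model}\label{sec:model}

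\subsection{Setting and Proposed Criterion}

Let the number of players $n\ge4$ be even. Player $i$ beats player $j$ with probability $\pi_{ij}=g(m_{ij})$, where $g(x)=(1+e^{-x})^{-1}$. As in \citet{leechen}, the matrix $M=(m_{ij})$ belongs to
\[
\KK=\{M\in\mathbb R^{n\times n}: M=-M^\top,\ \|M\|_*\le C_nn\},
\]
where $\|\cdot\|_*$ is the sum of the singular values. We write $M^*$ for the true parameter and $\Pi^*=g(M^*)$. Scalar functions act on matrices entrywise, $\circ$ is the entrywise product, and $\langle X,Z\rangle=\sum_{i,j}x_{ij}z_{ij}$. Logarithms are natural.

A \emph{pairing} is a permutation $\mu$ of $[n]$ with $\mu(i)\ne i$ and $\mu(\mu(i))=i$ for all $i$. Its \emph{imbalance} is
\[
I(\mu,M)=\frac1n\sum_{i=1}^n h(m_{i\mu(i)}),\qquad h(x)=|g(x)-1/2|.
\]
The function $h$ is even, increasing in $|x|$, bounded by $1/2$ and $1/4$-Lipschitz, and $h(x)\sim|x|/4$ as $x\to0$. We study
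\[
V_n=\sup_{M\in\KK}\min_\mu I(\mu,M),
\qquad
R_n=\inf_{\hat\mu}\sup_{M^*\in\KK}E\,I(\hat\mu,M^*),
\]
where $\hat\mu$ ranges over all pairings computed from the data, possibly with randomization.

Call a real skew-symmetric matrix \emph{decisive} if all its off-diagonal entries have absolute value at least one. The constant that governs both $V_n$ and $R_n$ is
\begin{equation}\label{eq:kappa}
\kappa=\sup\Big\{\frac{b\log b}{\|B\|_*}: b\ge2,\ B\in\mathbb R^{b\times b}\text{ is decisive}\Big\}.
\end{equation}
The first task is to show that $\kappa$ is finite. Skew-symmetry is essential here, since the all-ones matrix has no small entry and has nuclear norm only $b$.

\subsection{Comparison with Related Work}\label{sec:related}

In the BT model, $m_{ij}=u_i-u_j$ with $\sum_iu_i=0$, and $\|M\|_*=2\sqrt n\|u\|$. Pairing neighbours gives imbalance at most $(\max_iu_i-\min_iu_i)/(2n)\le C_n/\sqrt n$. Our results show that this polynomial rate becomes logarithmic over $\KK$.

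Two special kinds of decisive matrices have been studied. The first has off-diagonal entries exactly $\pm1$. Its nuclear norm is then the skew energy of a tournament, which is minimized by the transitive tournament $S_b=(\operatorname{sign}(j-i))_{b\times b}$ \citep{deng}; see also \citet{ito}. The minimum is asymptotic to $(2/\pi)b\log b$. This case has an arithmetic explanation, namely that every principal Pfaffian of even order is odd. No such argument applies to real entries: the decisive matrix $(j-i)_{b\times b}$ has rank two.

The second kind has real entries and a transitive sign pattern. Here the order $b\log b$ comes from the known margin and discrepancy of the greater-than matrix \citep{forster,srinivasan}. For a general sign pattern one can pass to transitive subtournaments, but these may have only logarithmic size, and the resulting bound is of order $b\log\log b$. Theorem~\ref{thm:ties} gives the order $b\log b$ for arbitrary magnitudes and arbitrary signs, and it also counts the small entries. A result in a similar spirit, for Boolean matrices of small nuclear norm, is the existence of large constant submatrices \citep{balla}.

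\section{Theoretical Results}\label{sec:theory}

We write $a_n\lesssim b_n$ if $a_n\le cb_n$ for a constant $c$, and $a_n\sim b_n$ if $a_n/b_n\to1$. The first theorem is deterministic and holds for matrices of any order.

\begin{theorem}\label{thm:ties}
Let $M$ be a real skew-symmetric $n\times n$ matrix.
\begin{enumerate}
\item[(a)] For every $\delta>0$,
\[
\#\{(i,j)\in[n]^2:|m_{ij}|<\delta\}\ \ge\ n^2\exp\Big(-\frac{\pi\|M\|_*}{n\delta}\Big).
\]
\item[(b)] If $M$ is decisive, then $\|M\|_*\ge\pi^{-1}n\log n$. Moreover, $\pi/2\le\kappa\le\pi$.
\item[(c)] If $1\le|m_{ij}|\le3$ for all $i\ne j$, then $\|M\|_*\ge(2/\pi)n\log n$. The constant $2/\pi$ is the best possible.
\end{enumerate}
\end{theorem}

Thus, when $C_n$ is bounded and $n$ is large, a positive proportion of all matches are within any prescribed distance of even odds. Replacing each player of $\delta S_b$ by many identical copies shows that the constant $\pi$ in (a) cannot be lowered below $\pi/2$. The next theorem pairs all the players at once.

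\begin{theorem}\label{thm:oracle}
If $C_n\gtrsim1$ and $C_n=o(\log n)$, then $V_n\sim\kappa C_n/(4\log n)$.
\end{theorem}

We now suppose that $M^*$ is unknown. The data are $N=(n_{ij})$ and $Y=(y_{ij})$, where $n_{ij}=n_{ji}$ counts the games between $i$ and $j$, and $y_{ij}=n_{ij}-y_{ji}$ counts those won by $i$.

\begin{assumption}\label{as:design}
The pairs $(n_{ij},y_{ij})$, $i<j$, are independent. The count $n_{ij}$ is $\mathrm{Binomial}(T,p_{ij})$, and given $n_{ij}$, the count $y_{ij}$ is $\mathrm{Binomial}(n_{ij},\pi^*_{ij})$. Here $p_n\le p_{ij}\le\rho p_n$, the constants $T$ and $\rho$ are fixed, and $d=np_n\to\infty$.
\end{assumption}

\begin{assumption}\label{as:size}
$C_n\gtrsim1$ and $C_n=o(\log d)$.
\end{assumption}

Assumption~\ref{as:design} is the sampling scheme of \citet{leechen}, with their condition $d\gtrsim\log n$ weakened to $d\to\infty$. In particular, the comparison graph may be disconnected. The upper bound on $C_n$ in Assumption~\ref{as:size} turns out to be necessary for the imbalance to vanish.

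\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:design} and~\ref{as:size}, the pairing $\hat\mu$ returned by Algorithm~\ref{alg:refit} satisfies
\[
\sup_{M^*\in\KK}E\,I(\hat\mu,M^*)\le(1+o(1))\frac{\kappa C_n}{4\log d}.
\]
\end{theorem}

The algorithm uses $T$, $p_n$ and $C_n$, but neither $\kappa$ nor the individual rates $p_{ij}$. The following lower bound holds even if these rates are known.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:design}, for every positive sequence $C_n$ and every fixed $\kappa'\in(0,\kappa)$,
\[
R_n\ge(1-o(1))\,h\Big(\frac{\kappa'C_n}{\log d}\Big).
\]
\end{theorem}

Under both assumptions, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
R_n\sim\frac{\kappa C_n}{4\log d}.
\]
They also show that, for $C_n\gtrsim1$, we have $R_n\to0$ if and only if $C_n=o(\log d)$. In the range $\log d\lesssim C_n=o(\sqrt d)$, the estimator of \citet{leechen} is consistent under their sampling condition, yet no method can guarantee a fair pairing. At their sparsest sampling level, where $d$ is of order $\log n$, the risk for bounded $C_n$ is of order $1/\log\log n$.

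This loss can be avoided by choosing which games are played. Suppose that in each round $k=1,\dots,K$ the organizer selects a pairing $\mu_k$ from the earlier results, and each pair then plays one new game. No other data are available.

\begin{theorem}\label{thm:seq}
For every $K\ge1$, $C_n>0$ and $M^*\in\KK$, the pairings of Algorithm~\ref{alg:seq} satisfy
\[
\frac1K\sum_{k=1}^KE\,I(\mu_k,M^*)\le V_n+\Big(\frac{C_n^2\log n}{K}\Big)^{1/4}.
\]
\end{theorem}

No sequential method has worst-case average imbalance below $V_n$. Under the conditions of Theorem~\ref{thm:oracle}, Algorithm~\ref{alg:seq} is therefore asymptotically minimax, including the constant, whenever $KC_n^2/\log^5n\to\infty$.

\begin{remark}\label{rem:sst}
If $\KK$ is restricted to matrices satisfying strong stochastic transitivity, the lower bounds in Theorems~\ref{thm:oracle} and~\ref{thm:lower} still hold with $\pi/2$ in place of $\kappa$; see Appendix~\ref{app:lower}. Since $\kappa\le\pi$, allowing intransitivity raises $V_n$ and $R_n$ asymptotically by a factor of at most two.
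\end{remark}

\section{Computation}\label{sec:comp}

Section~\ref{sec:cap} gives a simple method that loses at most a factor of two. Section~\ref{sec:refit} removes this factor, and Section~\ref{sec:seq} treats sequential pairing.

\subsection{Random pairings with capped probabilities}\label{sec:cap}

A pairing that minimizes the estimated imbalance may select exactly the entries that are badly estimated. We prevent this by limiting the probability of each match. Let $P_\mu$ be the permutation matrix of a pairing $\mu$, and put
\[
\WW_L=\big\{W\in\operatorname{conv}\{P_\mu\}: w_{ij}\le L/n\text{ for all }i,j\big\},
\qquad
\av_W(X)=\frac1n\sum_{i,j}w_{ij}x_{ij}.
\]
Each $W\in\WW_L$ is symmetric and doubly stochastic, so $\av_W$ is an average. To \emph{draw from} $W$ means to draw a pairing $\mu$ with $EP_\mu=W$. Its expected imbalance is $\av_W h(M)$.

Let $W_L(M)$ minimize $\av_Wh(M)$ over $\WW_L$, with ties broken by a fixed rule. This is a linear program over the perfect matching polytope with box constraints. Solving it and drawing from the solution both take polynomial time \citep{edmonds,gls}.

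\begin{proposition}\label{prop:plugin}
Suppose that Assumptions~\ref{as:design} and~\ref{as:size} hold and $d\gtrsim\log n$. Let $\hat M$ maximize the likelihood over $\KK$, let $L=\sqrt d/\log^4d$, and draw $\hat\mu$ from $W_L(\hat M)$. Then
\[
\sup_{M^*\in\KK}E\,I(\hat\mu,M^*)\le(2+o(1))\frac{\kappa C_n}{4\log d}.
\]
\end{proposition}

\subsection{Refitting on the proposed matches}\label{sec:refit}

The mean squared error bound for $\hat M$ supports a cap $L$ of about $\sqrt d$. To reach $L=d^{1-o(1)}$, we repeatedly correct the estimate on the matches that it proposes. Each estimate is first rounded into a finite family, which allows the same data to be used in every iteration.

Write $\ii=\sqrt{-1}$. A real symmetric matrix $A$ is a \emph{majorant} of $M$ if the Hermitian matrix $A+\ii M$ is positive semidefinite. For $\lambda\ge1$, let $\nl X=n^{-1}\|X\|_{S_{1+1/\lambda}}$, where $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. In this subsection,
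\[
\lambda=\log d,\quad L=de^{-\sqrt\lambda},\quad \beta=\lambda^4,\quad K=\lceil\lambda^9\rceil,\quad r=\lceil\lambda^{16}\rceil.
\]
Let $\BB$ be the set of skew-symmetric matrices having a majorant $A$ with $\tr A\le C_nn$ and $\max_ia_{ii}\le\lambda^4$. It is a compact convex subset of $\KK$, by Lemma~\ref{lem:major} below. Let
\[
\ZZ=\{v\in\lambda^{-14}(\mathbb Z+\ii\mathbb Z)^r:\|v\|^2\le2\lambda^4\},
\qquad
\FF=\{(\operatorname{Im}\langle v_i,v_j\rangle)_{n\times n}:v_1,\dots,v_n\in\ZZ\}.
\]

We \emph{round} $M\in\BB$ by a random projection \citep{jl}. Write $A+\ii M=(\langle z_i,z_j\rangle)$ with $z_i\in\mathbb C^n$. Draw an $r\times n$ matrix $\Xi$ of independent centred complex Gaussian entries of variance $1/r$. If $\|\Xi z_i\|^2\le2\lambda^4$, obtain $v_i\in\ZZ$ by rounding the real and imaginary coordinates of $\Xi z_i$ towards zero. Otherwise set $v_i=0$. Put $\tilde M=(\operatorname{Im}\langle v_i,v_j\rangle)\in\FF$. Repeat until at most $n^2/d^2$ entries of $|\tilde M-M|$ exceed $2\lambda^{-3}$.

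For $F\in\FF$, define the weighted residual matrix
\[
\hat D(F)=\frac1{Td}\,W_L(F)\circ\{Y-N\circ g(F)\}.
\]

\begin{algorithm}[ht]
\caption{Pairing from randomly sampled games}\label{alg:refit}
\textbf{Input:} $Y$, $N$, $T$, $p_n$ and $C_n$. For $k=1,\dots,K$:
\begin{enumerate}
\item Let $M_k$ maximize $\sum_{l<k}\langle\hat D(\tilde M_l),M\rangle-\frac\beta2\nl M^2$ over $M\in\BB$.
\item Round $M_k$ to $\tilde M_k\in\FF$.
\item Compute $W_k=W_L(\tilde M_k)$ and $\hat D(\tilde M_k)$.
\end{enumerate}
\textbf{Output:} A pairing drawn from $K^{-1}\sum_kW_k$.
\end{algorithm}

Step 1 is a convex program in $(A,M)$, and the proof allows an error of $\lambda^{-3}$ in its objective. Step 2 takes at most two attempts on average when $d$ is large. The expected running time is therefore polynomial in $n$. The powers of $\lambda$ were chosen to shorten the proof and are not practical tuning values.

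\subsection{Sequential pairing}\label{sec:seq}

When each round supplies new games, neither the cap nor the rounding is needed.

\begin{algorithm}[ht]
\caption{Sequential pairing}\label{alg:seq}
\textbf{Input:} $K$ and $C_n$. Set $\lambda=\log n$ and $\beta=e\sqrt{2K\lambda}/C_n$. For $k=1,\dots,K$:
\begin{enumerate}
\item Let $M_k$ maximize $\sum_{l<k}\langle D_l,M\rangle-\frac\beta2\nl M^2$ over $M\in\KK$.
\item Play a pairing $\mu_k$ that minimizes $I(\mu,M_k)$. Let $Y_k$ be the zero--one matrix of wins.
\item Set $D_k=n^{-1}P_{\mu_k}\circ\{Y_k-g(M_k)\}$.
\end{enumerate}
\textbf{Output:} The pairings $\mu_1,\dots,\mu_K$.
\end{algorithm}

\section{Discussions}\label{sec:disc}

Skew-symmetry and a nuclear norm bound guarantee fair matches without any ranking. The guarantee is logarithmic, and finding these matches from randomly sampled games takes far more data than estimating a typical winning probability.

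The main question left open is the value of $\kappa$. If $\kappa=\pi/2$, then intransitivity has no first-order effect on fair pairing. By Theorem~\ref{thm:ties}(c), any decisive matrix showing that $\kappa>\pi/2$ must have an entry larger than $3$. We have also not shown that the number of rounds in Theorem~\ref{thm:seq} is the smallest possible. Finally, our results concern the worst case over $\KK$. We have not studied the algorithms numerically, and a particular population of players may admit much fairer pairings.

\appendix

\section{Additional Theoretical Results}\label{app:add}

The best margin with which the greater-than matrix can be represented by unit vectors is asymptotic to $\pi/(2\log n)$ \citep{forster}. Theorem~\ref{thm:ties} implies that no tournament improves on this by more than a factor of two.

\begin{corollary}
Let $n\ge2$ and $s_{ij}=-s_{ji}\in\{-1,1\}$ for $i\ne j$ in $[n]$. Suppose that real unit vectors $u_i,v_j$, of any dimension, satisfy $s_{ij}\langle u_i,v_j\rangle\ge\gamma>0$ for all $i\ne j$. Then $\gamma\le\pi/\log n$.
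\end{corollary}

\begin{proof}
The matrix $X=(\langle u_i,v_j\rangle)$ is a product of two matrices of Frobenius norm $\sqrt n$, so $\|X\|_*\le n$. The matrix $(X-X^\top)/(2\gamma)$ is decisive and has nuclear norm at most $n/\gamma$. Apply Theorem~\ref{thm:ties}(b).
\end{proof}

\section{Proof of Theoretical Results}\label{app:proofs}

Implicit constants may depend on $T$, $\rho$ and the constants in the hypotheses, but not on $M^*$. We write $M_S$ for the principal submatrix of $M$ indexed by $S$.

\subsection{Proof of Theorem~\ref{thm:ties}}

\begin{lemma}\label{lem:major}
Let $M$ be real and skew-symmetric. Then $(M^\top M)^{1/2}$ is a majorant of $M$ with trace $\|M\|_*$. Every majorant $A$ satisfies $tA+\ii sM\succeq0$ for $|s|\le t$, and $\|M_S\|_*\le\sum_{i\in S}a_{ii}$ for every $S$.
\end{lemma}

\begin{proof}
The matrix $\ii M$ is Hermitian with square $M^\top M$, so the first claim follows by diagonalizing it. If $A+\ii M\succeq0$, complex conjugation gives $A-\ii M\succeq0$. The matrix $tA+\ii sM$ is a nonnegative combination of these two. Finally, $2\ii M_S$ is the difference of the positive semidefinite matrices $A_S\pm\ii M_S$, each of which has trace $\sum_{i\in S}a_{ii}$.
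\end{proof}

Let $A=(M^\top M)^{1/2}$ and $0\le s\le t$. By the Schur product theorem, every entrywise power of $tA+\ii sM$ is positive semidefinite. The zeroth power is $\mathbf 1\mathbf 1^\top$. Summing the exponential series gives
\[
\big(e^{ta_{ij}+\ii sm_{ij}}\big)_{n\times n}\succeq\mathbf 1\mathbf 1^\top.
\]
Evaluate both quadratic forms at the vector with coordinates $e^{-ta_{ii}/2}$. With $\ell_{ij}=(a_{ii}+a_{jj})/2-a_{ij}$, Jensen's inequality then gives
\begin{equation}\label{eq:key}
\sum_{i,j}e^{-t\ell_{ij}}\cos(sm_{ij})\ \ge\ \Big(\sum_ie^{-ta_{ii}/2}\Big)^2\ \ge\ n^2e^{-t\|M\|_*/n}.
\end{equation}
Note that $\ell_{ii}=0$, and that $\ell_{ij}\ge0$ because $A\succeq0$.

For (a), rescale $M$ so that $\delta=1$. We use the function of \citet{logan},
\[
\phi(x)=\frac12\int_0^\pi\cos(sx)\sin s\,ds=\frac{\cos^2(\pi x/2)}{1-x^2},\qquad\phi(\pm1)=0.
\]
Since $\frac12\sin s$ is a probability density on $[0,\pi]$, we have $\phi\le1$. The closed form shows that $\phi(x)\le0$ for $|x|\ge1$. Take $t=\pi$ in \eqref{eq:key} and integrate against this density to obtain
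\[
n^2e^{-\pi\|M\|_*/n}\le\sum_{i,j}e^{-\pi\ell_{ij}}\phi(m_{ij})\le\#\{(i,j):|m_{ij}|<1\}.
\]
This proves (a). If $M$ is decisive, the right side equals $n$. Hence $\|M\|_*\ge\pi^{-1}n\log n$, and $\kappa\le\pi$.

For (c), take $s=t=\pi/2$ in \eqref{eq:key}. All off-diagonal terms are nonpositive, so $n\ge n^2\exp\{-\pi\|M\|_*/(2n)\}$, as required.

It remains to compute $\|S_b\|_*$. If $\omega^b=-1$, then $(\omega^j)_{j\le b}$ is an eigenvector of $S_b$ with eigenvalue $\omega+\dots+\omega^{b-1}=(1+\omega)/(1-\omega)$. Since $\cot x=1/x+O(1)$ on $(0,\pi/2]$,
\begin{equation}\label{eq:trans}
\|S_b\|_*=\sum_{k=1}^b\Big|\cot\frac{(2k-1)\pi}{2b}\Big|=\frac2\pi b\log b+O(b).
\end{equation}
Thus $\kappa\ge\pi/2$, and the constant in (c) cannot be increased. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

The upper bound comes from a greedy construction.

\begin{lemma}\label{lem:greedy}
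Let $M$ be skew-symmetric of even order $n$, and let $s\in[2,n]$ be even. There is a pairing $\mu$ with
\[
\sum_ih(m_{i\mu(i)})\le\frac{\kappa\|M\|_*}{4\log s}+\frac s2.
\]
\end{lemma}

\begin{proof}
Order the players so that the diagonal entries of $(M^\top M)^{1/2}$ are $a_1\le\dots\le a_n$. Let $S$ be any set of $s$ players, and let $\delta$ be the least $|m_{ij}|$ over distinct $i,j\in S$. If $\delta>0$, then $M_S/\delta$ is decisive. So in all cases \eqref{eq:kappa} and Lemma~\ref{lem:major} give
\[
\delta\le\frac{\kappa\|M_S\|_*}{s\log s}\le\frac{\kappa\max_{i\in S}a_i}{\log s}.
\]
For $k=1,\dots,(n-s)/2$, let $S$ consist of the first $s$ unpaired players, and match a pair in $S$ that attains $\delta$. All indices in $S$ are at most $s+2k-2$. The two players matched at step $k$ therefore contribute at most
\[
\frac{2\kappa a_{s+2k-2}}{4\log s}\le\frac{\kappa(a_{s+2k-1}+a_{s+2k})}{4\log s}.
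\]
Sum over $k$ and use $\sum_ia_i=\|M\|_*$. Pair the remaining $s$ players arbitrarily; each contributes at most $1/2$.
\end{proof}

Taking $s\sim n/\log^2n$ and using $C_n\gtrsim1$ gives $V_n\le(1+o(1))\kappa C_n/(4\log n)$.

For the lower bound we construct a random parameter, which we will also use for Theorem~\ref{thm:lower}. Fix $\kappa'\in(0,\kappa)$ and a decisive $b\times b$ matrix $B$ with $\kappa''=b\log b/\|B\|_*>\kappa'$. Given a sequence $\nu=\nu_n\to\infty$, put
\[
H_0=\lceil\log_b(\nu\log\nu)\rceil,\qquad H=H_0+\lceil\sqrt{H_0}\rceil,\qquad\delta=\frac{\kappa'C_n}{\log\nu}.
\]
Give the players independent uniform words $x_i\in[b]^H$. Let $e^{(l)}_{ij}$ be the indicator that $x_i$ and $x_j$ agree in their first $l-1$ letters, and define
\begin{equation}\label{eq:prior}
m_{ij}=\delta\sum_{l=1}^He^{(l)}_{ij}B(x_{il},x_{jl}).
\end{equation}
The matrix $M$ is skew-symmetric. Only the first position at which the words differ contributes to the sum, so $|m_{ij}|\ge\delta$ whenever $x_i\ne x_j$.

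\begin{lemma}\label{lem:prior}
The matrix \eqref{eq:prior} satisfies $P(M\in\KK)\to1$.
\end{lemma}

\begin{proof}
Let $Q=(B^\top B)^{1/2}$, and define $A$ by \eqref{eq:prior} with $Q$ in place of $B$. For each $l$, the matrices $(e^{(l)}_{ij})$ and $((Q+\ii B)(x_{il},x_{jl}))$ are positive semidefinite. By the Schur product theorem, $A$ is a majorant of $M$. Hence
\[
\|M\|_*\le\delta\sum_{i=1}^n\sum_{l=1}^HQ(x_{il},x_{il}).
\]
The summands are independent and have a fixed bounded distribution with mean $\|B\|_*/b=(\log b)/\kappa''$. Since $H\log b\sim\log\nu$, the right side divided by $C_nn$ tends in probability to $\kappa'/\kappa''<1$.
\end{proof}

Take $\nu=n$. The expected proportion of players who share their word with another player is at most $nb^{-H}\to0$. Hence there is a realization with $M\in\KK$ in which this proportion is $o(1)$. For that matrix, every pairing has imbalance at least $(1-o(1))h(\delta)$. As $C_n=o(\log n)$, we have $h(\delta)\sim\kappa'C_n/(4\log n)$. Letting $\kappa'\uparrow\kappa$ completes the proof. \qed

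\subsection{Proof of Theorem~\ref{thm:upper}}

We need four lemmas. The first bounds the price of the cap.

\begin{lemma}\label{lem:cap}
Suppose that $C_n\gtrsim1$, $L\le n$ and $L\to\infty$. Then
\[
\sup_{M\in\KK}\min_{W\in\WW_L}\av_Wh(M)\le(1+o(1))\frac{\kappa C_n}{4\log L}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the largest even integer not exceeding $L/2$. Divide the players uniformly at random into $\lfloor n/\ell\rfloor$ groups of size $\ell$, adding the remaining players to the last group. Each group has even size between $\ell$ and $L$. Apply Lemma~\ref{lem:greedy} within each group, with $s\sim\ell/\log^2\ell$. By Lemma~\ref{lem:major}, the sum of $\|M_S\|_*$ over the groups $S$ is at most $\|M\|_*$. The resulting pairing $\mu$ therefore satisfies
\[
I(\mu,M)\le\frac{\kappa C_n}{4\log s}+\frac s{2\ell}=(1+o(1))\frac{\kappa C_n}{4\log L}.
\]
Two given players share a group with probability at most $(L-1)/(n-1)\le L/n$. Thus $W=EP_\mu$ belongs to $\WW_L$.
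\end{proof}

The second lemma is the standard regret bound for the regularized leader \citep[see][]{kakade}, with inexact maximization allowed. It is deterministic, so the matrices $D_k$ may depend on the data in any way.

\begin{lemma}\label{lem:regret}
Let $\lambda\ge1$ and $\beta>0$, and let $\mathcal C\subseteq\KK$ be compact and convex with $0\in\mathcal C$. Suppose that $\|nD_k\|_{S_{\lambda+1}}\le\Gamma$ for $k\le K$. Put $\Phi_k(X)=\sum_{l<k}\langle D_l,X\rangle-\frac\beta2\nl X^2$, and suppose that $M_k\in\mathcal C$ satisfies $\Phi_k(M_k)\ge\max_{\mathcal C}\Phi_k-\Delta$. Then, for every $M\in\mathcal C$,
\[
\frac1K\sum_{k=1}^K\langle D_k,M-M_k\rangle\le\frac{\beta C_n^2}{2K}+\frac{\lambda\Gamma^2}\beta+\Gamma\sqrt{\frac{2\lambda\Delta}\beta}.
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives $|\langle D_k,X\rangle|\le\Gamma\nl X$. For $1<q\le2$, \citet{bcl} prove that
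\[
\tfrac12\big(\|X+Z\|_{S_q}^2+\|X-Z\|_{S_q}^2\big)\ge\|X\|_{S_q}^2+(q-1)\|Z\|_{S_q}^2.
\]
With $q=1+1/\lambda$, this shows that $\Phi_k$ is $(\beta/\lambda)$-strongly concave for the norm $\nl\cdot$. Its maximizer $\bar M_k$ over $\mathcal C$ thus satisfies
\begin{equation}\label{eq:strong}
\Phi_k(\bar M_k)-\Phi_k(X)\ge\frac\beta{2\lambda}\nl{X-\bar M_k}^2,\qquad X\in\mathcal C.
\end{equation}
In particular, $\nl{M_k-\bar M_k}\le\sqrt{2\lambda\Delta/\beta}$. Adding \eqref{eq:strong} for $\Phi_k$ at $\bar M_{k+1}$ and for $\Phi_{k+1}$ at $\bar M_k$ gives
\[
\frac\beta\lambda\nl{\bar M_{k+1}-\bar M_k}^2\le\langle D_k,\bar M_{k+1}-\bar M_k\rangle,
\]
so that $\nl{\bar M_{k+1}-\bar M_k}\le\lambda\Gamma/\beta$.

Next, $\Phi_1(\bar M_1)=0$ and $\Phi_{k+1}(\bar M_{k+1})\le\Phi_k(\bar M_k)+\langle D_k,\bar M_{k+1}\rangle$. Since $\nl M\le C_n$, summation gives
\[
\sum_k\langle D_k,M\rangle-\frac{\beta C_n^2}2\le\Phi_{K+1}(\bar M_{K+1})\le\sum_k\langle D_k,\bar M_{k+1}\rangle.
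\]
Replacing $\bar M_{k+1}$ by $M_k$ changes each term on the right by at most $\Gamma(\lambda\Gamma/\beta+\sqrt{2\lambda\Delta/\beta})$.
\end{proof}

For the rest of this subsection we use the parameters of Section~\ref{sec:refit} and take $n$ large. In particular, $C_n\le\lambda$ and $L\le d\le n$.

\begin{lemma}\label{lem:round}
Each attempt to round $M\in\BB$ succeeds with probability at least $1/2$. The output satisfies $\av_W|\tilde M-M|\le3\lambda^{-3}$ for every $W\in\WW_L$.
\end{lemma}

\begin{proof}
We have $\|z_i\|^2\le\lambda^4$. Thus $\operatorname{Im}\langle\Xi z_i,\Xi z_j\rangle$ and $\|\Xi z_i\|^2$ are averages of $r$ independent variables with sub-exponential norm $O(\lambda^4)$. Their means are $m_{ij}$ and $\|z_i\|^2$. By Bernstein's inequality, each differs from its mean by more than $\lambda^{-3}$ with probability at most $2\exp(-cr\lambda^{-14})\le2e^{-c\lambda^2}$, for an absolute constant $c>0$.

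Rounding to the grid does not increase the length of a vector, and moves it by at most $\lambda^{-14}\sqrt{2r}\le2\lambda^{-6}$. For two vectors of squared length at most $2\lambda^4$, it changes the inner product by at most $6\lambda^{-4}\le\lambda^{-3}$. Therefore
\[
P(|\tilde m_{ij}-m_{ij}|>2\lambda^{-3})\le6e^{-c\lambda^2}\le\frac1{2d^2},
\]
and Markov's inequality proves the first claim. All entries satisfy $|\tilde m_{ij}-m_{ij}|\le3\lambda^4$, and each has weight at most $L/n^2$ in $\av_W$. Hence $\av_W|\tilde M-M|\le2\lambda^{-3}+3\lambda^4L/d^2\le3\lambda^{-3}$.
\end{proof}

For a fixed $F\in\FF$, let $D(F)=E\hat D(F)$. With $W=W_L(F)$, its entries are
\begin{equation}\label{eq:D}
D(F)_{ij}=\frac{w_{ij}}n\,\frac{p_{ij}}{p_n}\{\pi^*_{ij}-g(f_{ij})\}.
\end{equation}

\begin{lemma}\label{lem:noise}
For every $F\in\FF$, we have $\|nD(F)\|_{S_{\lambda+1}}\le e\rho$. Moreover, with probability at least $1-e^{-n}$,
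\[
\max_{F\in\FF}\ \sup_{M\in\BB}|\langle\hat D(F)-D(F),M\rangle|\le\lambda^{-13}.
\]
\end{lemma}

\begin{proof}
The entries of $nD(F)$ are bounded in absolute value by those of $\rho W$. The matrix $W$ is doubly stochastic, and $\sum_{i,j}w_{ij}^2\le L$. So $nD(F)$ has operator norm at most $\rho$ and squared Frobenius norm at most $\rho^2L$. It follows that $\|nD(F)\|_{S_{\lambda+1}}\le\rho L^{1/(\lambda+1)}\le e\rho$.

Fix $F$ and $\sigma,\sigma'\in\{-1,1\}^n$. Regard each pair $i<j$ as having $T$ independent potential games, each played with probability $p_{ij}$. A game contributes a number in $[-1,1]$ to $y_{ij}-n_{ij}g(f_{ij})$, and contributes zero if it is not played. The matrix $\hat D(F)$ is skew-symmetric. Hence $\sigma^\top\{\hat D(F)-D(F)\}\sigma'$ is a sum of independent centred variables, one for each potential game. Each is bounded by $4L/(Tnd)$, and their total variance is at most
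\[
\sum_{i<j}T\rho p_n\frac{4w_{ij}^2}{T^2d^2}\le\frac{2\rho L}{Tnd}.
\]
By Bernstein's inequality, the sum is $O\{\sqrt{Lx/(nd)}+Lx/(nd)\}$ in absolute value, except with probability $2e^{-x}$.

We have $|\ZZ|\le(1+3\lambda^{16})^{2r}$, so the number of triples $(F,\sigma,\sigma')$ is at most $(4|\ZZ|)^n\le\exp(n\lambda^{17})$. Take $x=2n\lambda^{17}$ and recall that $L/d=e^{-\sqrt\lambda}$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:cut}
\max_{F,\sigma,\sigma'}\big|\sigma^\top\{\hat D(F)-D(F)\}\sigma'\big|\lesssim\lambda^9e^{-\sqrt\lambda/2}.
\end{equation}
Grothendieck's inequality states that $|\sum_{i,j}x_{ij}\langle u_i,u'_j\rangle|\le2\max_{\sigma,\sigma'}|\sigma^\top X\sigma'|$ for any real matrix $X$ and any real vectors $u_i,u'_j$ of length at most one. For $M\in\BB$, the entry $m_{ij}=\operatorname{Im}\langle z_i,z_j\rangle=\operatorname{Re}\langle z_i,\ii z_j\rangle$ is a real inner product of vectors of length at most $\lambda^2$. So \eqref{eq:cut} bounds the quantity in the lemma by $O(\lambda^{13}e^{-\sqrt\lambda/2})$, which is eventually less than $\lambda^{-13}$.
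\end{proof}

We now prove the theorem. Work on the event of Lemma~\ref{lem:noise}, and write $D_k=D(\tilde M_k)$.

Call a player \emph{heavy} if the corresponding diagonal entry of $(M^{*\top}M^*)^{1/2}$ exceeds $\lambda^4$. There are at most $C_nn/\lambda^4\le n\lambda^{-3}$ heavy players. Obtain $M^\circ$ from $M^*$ by setting their rows and columns to zero. Doing the same to the majorant shows that $M^\circ\in\BB$.

The objective in Step 1 differs from $\Phi_k$ by at most $K\lambda^{-13}$ throughout $\BB$. Lemma~\ref{lem:regret} therefore applies with $\mathcal C=\BB$, $\Gamma=e\rho$ and $\Delta=2\lambda^{-3}$, even if Step 1 is solved only to accuracy $\lambda^{-3}$. Each of its three terms is $O(\lambda^{-3})$. By \eqref{eq:D} and Lemma~\ref{lem:round}, we also have $|\langle D_k,M_k-\tilde M_k\rangle|\le3\rho\lambda^{-3}$. Consequently,
\begin{equation}\label{eq:avg}
\frac1K\sum_k\langle D_k,M^\circ-\tilde M_k\rangle\lesssim\lambda^{-3}.
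\end{equation}

Fix $k$ and write $f=(\tilde M_k)_{ij}$. The $k$th inner product in \eqref{eq:avg} is the $W_k$-average of
\[
\frac{p_{ij}}{p_n}\{\pi^*_{ij}-g(f)\}(m^\circ_{ij}-f).
\]
If neither player is heavy, then $\pi^*_{ij}=g(m^\circ_{ij})$. As $g$ is increasing and $1/4$-Lipschitz, the term is at least $4\{\pi^*_{ij}-g(f)\}^2$. If one of them is heavy, then $m^\circ_{ij}=0$. The term is then at least $-\rho$, because
\[
\{g(f)-\pi^*_{ij}\}f\ge-\frac{|f|}{1+e^{|f|}}\ge-1.
\]
Since $W_k$ is doubly stochastic, pairs with a heavy player have total weight at most $2\lambda^{-3}$. Thus \eqref{eq:avg} and the Cauchy--Schwarz inequality give
\[
\frac1K\sum_k\av_{W_k}|\Pi^*-g(\tilde M_k)|\le\Big(\frac1K\sum_k\av_{W_k}|\Pi^*-g(\tilde M_k)|^2\Big)^{1/2}\lesssim\lambda^{-3/2}.
\]

On the other hand, the definition of $W_k$ and Lemmas~\ref{lem:round} and~\ref{lem:cap} give, uniformly in $k$,
\[
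\av_{W_k}h(\tilde M_k)\le\min_{W\in\WW_L}\av_Wh(M_k)+\lambda^{-3}\le(1+o(1))\frac{\kappa C_n}{4\lambda},
\]
where we used $\log L\sim\lambda$. By the triangle inequality, the expected imbalance of the final draw is
\[
\frac1K\sum_k\av_{W_k}h(M^*)\le(1+o(1))\frac{\kappa C_n}{4\lambda}+O(\lambda^{-3/2}).
\]
The excluded event adds at most $e^{-n}$. Both remainders are $o(C_n/\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Draw $M^*$ from \eqref{eq:prior} with $\nu=d$, and generate the data from $M^*$. Call the first $H_0$ letters of a word its prefix, and the remaining letters its suffix. Say that player $i$ is \emph{exposed} if $n_{ij}>0$ for some $j\ne i$ with the same prefix. The words are independent of $N$, so
\[
P(i\text{ is exposed})\le nT\rho p_nb^{-H_0}\le\frac{T\rho}{\log d}.
\]

Fix $i$ and any procedure $\hat\mu$. Condition on $N$, $Y$, the randomization of the procedure, the prefix of $x_i$ and all the other words. This determines $\hat\mu(i)$, the word $x_{\hat\mu(i)}$ and whether $i$ is exposed. If $i$ is not exposed, each of its observed opponents differs from it within the prefix. The likelihood then does not involve the suffix of $x_i$, which is therefore conditionally uniform. Hence
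\[
P(x_{\hat\mu(i)}=x_i)\le\varepsilon_n:=\frac{T\rho}{\log d}+b^{-(H-H_0)}\to0.
\]
Players with different words have $|m^*_{ij}|\ge\delta$. Averaging over the random parameter gives
\[
\sup_{M\in\KK}E_M\,I(\hat\mu,M)\ge E\big[I(\hat\mu,M^*)\mathbf 1\{M^*\in\KK\}\big]\ge h(\delta)\{P(M^*\in\KK)-\varepsilon_n\}.
\]
Lemma~\ref{lem:prior} completes the proof. \qed

To verify Remark~\ref{rem:sst}, let $\kappa'<\pi/2$. By \eqref{eq:trans}, we may take $B=S_b$ for a large fixed $b$. The entry $m_{ij}$ in \eqref{eq:prior} is then $\delta$, $0$ or $-\delta$ according as $x_i$ precedes, equals or follows $x_j$ lexicographically. Every row is monotone in this common order, which is strong stochastic transitivity.

\subsection{Proof of Theorem~\ref{thm:seq}}

Here $\lambda=\log n$. The matrix $nD_k$ has at most one nonzero entry in each row and column, and these entries lie in $[-1,1]$. Hence $\|nD_k\|_{S_{\lambda+1}}\le n^{1/(\lambda+1)}\le e$. Lemma~\ref{lem:regret}, with $\mathcal C=\KK$, $\Gamma=e$ and $\Delta=0$, gives
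\[
\frac1K\sum_k\langle D_k,M^*-M_k\rangle\le eC_n\sqrt{2\lambda/K}\le4C_n\sqrt{\lambda/K}.
\]
Put $W_k=P_{\mu_k}$. Both $M_k$ and $W_k$ are determined before round $k$, so
\[
E\langle D_k,M^*-M_k\rangle=E\av_{W_k}\big[\{\Pi^*-g(M_k)\}\circ(M^*-M_k)\big]\ge4E\av_{W_k}|\Pi^*-g(M_k)|^2.
\]
By the Cauchy--Schwarz inequality, $K^{-1}\sum_kE\av_{W_k}|\Pi^*-g(M_k)|\le(C_n^2\lambda/K)^{1/4}$. Finally, $I(\mu_k,M_k)\le V_n$ because $M_k\in\KK$. The triangle inequality proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:plugin}}

Under Assumption~\ref{as:design} with $d\gtrsim\log n$, the convergence theorem of \citet[Section~3]{leechen} states that, for $M^*\in\KK$,
\[
n^{-2}\|g(\hat M)-\Pi^*\|_F^2\lesssim C_n/\sqrt d
\]
with probability $1-O(1/n)$. On this event, every $W\in\WW_L$ satisfies
\[
\av_W|g(\hat M)-\Pi^*|\le\frac{\sqrt L}n\|g(\hat M)-\Pi^*\|_F\lesssim\frac{\sqrt{C_n}}{\log^2d}=o\Big(\frac{C_n}{\log d}\Big).
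\]
Thus $W_L(\hat M)$ minimizes $\av_Wh(M^*)$ over $\WW_L$ up to an error $o(C_n/\log d)$. Apply Lemma~\ref{lem:cap} to $M^*$, with $\log L\sim\frac12\log d$. The excluded event contributes $O(1/n)=o(C_n/\log d)$. \qed

\end{document}
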